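# Exact Minimax Regret and Adaptive Planning for Smoothed Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online combinatorial optimization, a learner moves in a finite metric space, pays for each move, and faces costs that it can only forecast. Wang, Song, Theocharous and Mahadevan proved a dynamic regret bound of $2BI$, where $B$ is the largest switching cost and $I$ is the number of planning windows computed from known bounds on the forecast errors. We replace this bound by the exact minimax regret. For every horizon and every profile of error bounds, it equals the value $V_T$ of an explicit partition problem, and randomization does not lower it. This closes a polynomial gap between the known upper and lower bounds and gives the leading constants. We then remove the assumption that error bounds are available. A deterministic algorithm that watches only how the forecasts are revised has regret at most $5V_T$ for all valid profiles at once. A variant also covers newer forecasts that are worse than older ones, at a logarithmic cost per window that we prove necessary.

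## 1 Introduction

We study *smoothed online combinatorial optimization* with imperfect predictions, as formulated by Wang et al. (2023). At every time step a learner receives a forecast of all remaining cost parameters and selects a decision from a finite set. It pays the cost of that decision and the distance from its previous one. Its *dynamic regret* is its excess cost over the best decision sequence in hindsight. A typical application is the assignment of data streams to servers, where traffic is partly predictable and reassignments are expensive.

Wang et al. assume that the forecast of step $s$ issued at time $t$ has a known error bound $\epsilon^{(t)}_s$. Their algorithm plans over the longest window whose total uncertainty is worth at most one maximal switch $B$. Their main theorem bounds its regret by $2BI$ when $I$ windows are used.

Two questions remain. The first is the best possible regret. If $\epsilon^{(t)}_{t+s-1}$ has order $s^a/t^b$, their upper and lower bounds nearly agree only for $a=0$, when distant steps are as easy to predict as near ones. For $a=b=1$ the bounds are $O(\sqrt T)$ and $\Omega(\log T)$. The second question is whether the error bounds are needed. Their guarantee does not apply when the bounds are too small. When the bounds are too large, their algorithm can have linear regret even if every forecast is exact.

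### Main Contribution

We answer both questions in terms of one quantity. For costs that are $L$-Lipschitz in the parameter, let

$$
V_T=\min_{\mathcal P}\Big\{B(|\mathcal P|-1)+2L\sum_{[t,s]\in\mathcal P}\ \sum_{r=t}^{s}\epsilon^{(t)}_r\Big\},
$$

where $\mathcal P$ ranges over the partitions of $[T]=\{1,\dots,T\}$ into intervals.

- **The minimax regret is exactly $V_T$.** Planning on an optimal partition has regret at most $V_T\le(2I-1)B$ (Theorem 3.6). This direction only optimizes the argument of Wang et al. The main step is the converse: no randomized algorithm improves on $V_T$ by any constant factor, for any horizon or profile (Theorem 3.10).
- **The gap for polynomial uncertainty closes.** We determine the rate and its leading constant for all $a\ge0$ and $b>0$ (Corollary 3.7). Regret $\Omega(V_T)$ is unavoidable already with two decisions and a scalar parameter (Theorem 3.11).
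- **Error bounds are unnecessary.** Without receiving any, Algorithm 1 has regret at most five times the value of $V_T$ for the smallest profile that is valid in hindsight (Theorem 3.8). This is always $O(BI)$, and it can be zero when the earlier algorithm has linear regret.
- **Forecasts need not improve over time.** A second version competes with the realized errors on every partition, paying $O(B(1+\log|J|))$ per window $J$ and a multiple of the total one-step error (Theorem 3.9). The logarithm is necessary (Theorem 3.12).

### 1.1 Related Work

**Smoothed online optimization with predictions.** The closest work is Wang et al. (2023), and we know of no later improvement of either bound in their model. Charging one switch per restart goes back to fixed horizon control (Lin et al., 2012). For convex costs, Chen et al. (2015; 2016) and Comden et al. (2019) bound regret by prediction errors, and Chen et al. (2016) optimize a fixed commitment length. Li and Li (2020) give upper and lower bounds for smooth, strongly convex costs, where the effect of an error decays exponentially with its lead time. Our lower bounds rule out such decay for general discrete problems. Lin et al. (2020) allow non-convex costs, with exact lookahead and a growth condition. Mhaisen and Iosifidis (2026) study dynamic regret for convex losses with indicator switching costs.

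**Metrical task systems.** Eliminating states of a uniform metric is the classical way to prove lower bounds for task systems (Borodin et al., 1992). Theorem 3.10 uses this idea, with each state's penalty determined by when it was eliminated. Antoniadis et al. (2020) use predicted states. Blum and Burch (2000) and Antoniadis et al. (2023) combine several advisers, with guarantees that are multiplicative in the total cost. Li, Li and He (2026) bound the additive excess cost under compressed value predictions. One of their lower bounds concatenates gadgets that hide a fair sign, reveal it and reset, as our two-decision construction does.

**Replanning and expert advice.** Acting when accumulated loss reaches a fixed price is the rent-or-buy principle, used for example in TCP acknowledgment (Dooly et al., 2001). Cheng et al. (2026) analyze threshold-triggered replanning in model predictive control through perturbation bounds. Our second rule combines weighted majority (Littlestone and Warmuth, 1994), fixed share (Herbster and Warmuth, 1998), experts indexed by their starting time (Hazan and Seshadhri, 2009), and the metric median of Nemirovsky and Yudin (1983), in the form given by Hsu and Sabato (2016). We prove every property that we use.

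## 2 Problem Statement

A *problem* consists of a finite metric space $(\mathcal X,d)$, an initial decision $x_0$, a subset $\Theta$ of a normed space, and a cost function $f:\mathcal X\times\Theta\to\mathbb R_{\ge0}$. The learner knows the problem and the horizon $T$.

At time $t$ the learner receives predictions $\theta^{(t)}_s\in\Theta$ for $t\le s\le T$. It then chooses $x_t\in\mathcal X$ and observes $\theta_t$. An *input* is the collection of all parameters and predictions. For a decision sequence $x$ starting at $x_0$, write

$$
C_{t,s}(x)=\sum_{r=t}^{s}\big(f(x_r,\theta_r)+d(x_{r-1},x_r)\big).
$$

**Definition 2.1.** The dynamic regret of the learner's sequence $x$ is $\mathrm{Reg}_T=C_{1,T}(x)-\min_{x^*}C_{1,T}(x^*)$, where $x^*_0=x_0$.

As in the analysis of Wang et al., offline planning problems are solved exactly. Our algorithms are deterministic, so their guarantees also hold for adaptively chosen inputs. Our lower bounds apply to randomized algorithms and use inputs fixed in advance.

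### 2.1 Example: Load Balancing

In the streaming application of Wang et al., a decision assigns topics to servers and $\theta_t$ lists the traffic of each topic. The cost is the makespan, the largest total traffic on a server. It is $1$-Lipschitz in the $\ell_1$ norm. With two servers, the switching cost is proportional to the number of topics moved.

**Paper structure.** Section 3 treats known uncertainty, then unknown uncertainty, and then lower bounds and random errors. Complete proofs are in the appendix.

## 3 Planning Using Predictions

We keep the two structural assumptions of Wang et al.

**Assumption 3.1.** For some $L>0$ and all $x,\theta,\theta'$, we have $|f(x,\theta)-f(x,\theta')|\le L\|\theta-\theta'\|$.

**Assumption 3.2.** The diameter of $(\mathcal X,d)$ is $B>0$.

### 3.1 Predictions with Uncertainty

Fix a pseudometric $\rho$ on $\Theta$ such that, for all $x,x',\theta,\theta'$,

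$$
\big|[f(x,\theta)-f(x',\theta)]-[f(x,\theta')-f(x',\theta')]\big|\ \le\ \rho(\theta,\theta')\ \le\ 2L\|\theta-\theta'\|. \tag{1}
$$

One may take $\rho$ to be the right side, or the maximum of the left side over $x,x'$. The *realized errors* are $e^{(t)}_s=\rho(\theta^{(t)}_s,\theta_s)$.

**Definition 3.3.** A *profile* is an array $\epsilon^{(t)}_s\ge0$, $1\le t\le s\le T$, that is nonincreasing in $t$ for each $s$. An input is *admissible* for it if $\|\theta^{(t)}_s-\theta_s\|\le\epsilon^{(t)}_s$ for all $t\le s$. We write $u^{(t)}_s=2L\epsilon^{(t)}_s$.

We do not require monotonicity in $s$.

**Definition 3.4.** For a nonnegative array $u$, put $U(t,s)=\sum_{r=t}^s u^{(t)}_r$ and

$$
V_T(u)=\min_{\mathcal P}\Big\{B(|\mathcal P|-1)+\sum_{[t,s]\in\mathcal P}U(t,s)\Big\}.
$$

The minimum is over partitions of $[T]$ into intervals, which we call *windows*. We write $V_T$ when $u$ comes from the profile under discussion.

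With $V_0=-B$, the value and an optimal partition are found in $O(T^2)$ operations from

$$
V_s=\min_{1\le t\le s}\{V_{t-1}+B+U(t,s)\}. \tag{2}
$$

### 3.2 Planning in a Single Window

Given $x_{t-1}$ and *targets* $\hat\theta_t,\dots,\hat\theta_{t'}\in\Theta$, a *plan* for $[t,t']$ is a minimizer of

$$
\sum_{r=t}^{t'}\big(f(x_r,\hat\theta_r)+d(x_{r-1},x_r)\big). \tag{3}
$$

The case $s=t'$ of the next lemma is the window estimate of Wang et al. We also need plans that are abandoned early.

**Lemma 3.5.** Let $x$ follow a plan for $[t,t']$ up to time $s\in[t,t']$. For every sequence $x^*$,

$$
C_{t,s}(x)-C_{t,s}(x^*)\le d(x_{t-1},x^*_{t-1})+B\,\mathbf 1[s<t']+\sum_{r=t}^s\rho(\hat\theta_r,\theta_r).
$$

### 3.3 Optimal Planning Windows

Suppose that the profile is known in advance. Fix a partition attaining $V_T$. At the start of each window, compute a plan for that window with the current forecast as targets, and follow it.

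**Theorem 3.6.** This algorithm has $\mathrm{Reg}_T\le V_T$ on every admissible input. Whenever the window rule of Wang et al. is defined and uses $I$ windows,

$$
\tfrac12(I-1)B\ \le\ V_T\ \le\ (2I-1)B.
$$

Their rule takes, from time $t$, the longest window $[t,s]$ with $U(t,s)\le B$. It therefore needs $u^{(t)}_t\le B$, which the bound $V_T$ does not. Theorem 3.10 will show that $V_T$ is the minimax regret. For polynomial profiles it has the following asymptotics.

**Corollary 3.7.** Let $u^{(t)}_{t+s-1}=c\,s^a/t^b$ with $a\ge0$ and $b,c>0$. Put $\gamma=b/(a+1)$ and $h(r)=B+c\,r^{a+1}/(a+1)$. As $T\to\infty$,

$$
V_T=(1+o(1))\cdot
\begin{cases}
\kappa_0\,T^{1-\gamma}/(1-\gamma) & \text{if } b<a+1,\\
\kappa_1\ln T & \text{if } b=a+1,\\
B\ln\ln T/\ln\gamma & \text{if } b>a+1,
\end{cases}
$$

where

$$
\kappa_0=\inf_{r>0}\frac{h(r)}r=c^{\frac1{a+1}}\Big(\frac{(a+1)B}{a}\Big)^{\frac a{a+1}},
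\qquad
\kappa_1=\inf_{r>0}\frac{h(r)}{\ln(1+r)}.
$$

For $a=0$, read $\kappa_0=c$.

For example, $a=b=1$ gives $V_T\sim2\sqrt{2cBT}$. The three rates in the upper bound of Wang et al. thus turn out to be optimal, including $\log\log T$.

### 3.4 Planning without Uncertainty Bounds

Now no profile is given. The learner can still compare each target with the last forecast for that step, $y_s:=\theta^{(s)}_s$, which arrives before $x_s$ is chosen. Algorithm 1 keeps its plan until these revisions add up to $2B$.

> **Algorithm 1: Revision-Triggered Planning**
>
> Set $i=1$ and $\tau_1=1$.
>
> 1. Phase $i$ starts at time $\tau_i$. Set $\hat\theta^i_{\tau_i}=y_{\tau_i}$, and choose targets $\hat\theta^i_s$ for $\tau_i<s\le T$ by one of the rules below. Compute a plan for $[\tau_i,T]$ and play its first decision.
> 2. At each later time $s$, before acting, compute $\sum_{r=\tau_i+1}^{s}\rho(\hat\theta^i_r,y_r)$.
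> 3. If the sum is below $2B$, play the planned decision. Otherwise set $\tau_{i+1}=s$, increase $i$, and go to step 1.

The *latest-forecast rule* sets $\hat\theta^i_s=\theta^{(\tau_i)}_s$. Its guarantee involves

$$
\bar e^{(t)}_s=\max_{t\le t'\le s}e^{(t')}_s,
$$

the smallest array that dominates the realized errors and is nonincreasing in $t$.

**Theorem 3.8.** With the latest-forecast rule, every input satisfies $\mathrm{Reg}_T\le5V_T(\bar e)$. In particular, $\mathrm{Reg}_T\le 5V_T(u)$ for every profile for which the input is admissible.

The gain over the earlier algorithm can be linear in $T$. Take two decisions at distance $B$, the constant profile $u=B/S$, and $T=IS$. Let the initial decision cost $B/(2S)$ more than the other at every step, and let all predictions be exact. The algorithm of Wang et al. uses windows of length $S$ and never moves, so its regret is at least $BI/2-B$. Algorithm 1 has regret zero.

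A single bad forecast can inflate $\bar e$ for all earlier issue times. To benefit from good older forecasts, the *median rule* keeps a probability vector $w_i$ on the issue times $1,\dots,\tau_i$.

Given points $p_1,\dots,p_\tau\in\Theta$ with probability weights, the *radius* of $p_t$ is the least $R$ such that the points within $\rho$-distance $R$ of $p_t$ have weight more than $1/2$. A *median* is a point $p_t$ of least radius. The rule takes $\hat\theta^i_s$ to be a median of $\theta^{(1)}_s,\dots,\theta^{(\tau_i)}_s$ under $w_i$.

The weights start from $w_1(1)=1$. When phase $i$ ends, define for $t\le\tau_i$

$$
\ell_i(t)=\min\Big\{1,\ \frac3{2B}\sum_{r=\tau_i+1}^{\tau_{i+1}}\rho(\theta^{(t)}_r,y_r)\Big\},
$$

and update

$$
w_{i+1}(t)=\frac89\cdot\frac{w_i(t)\,3^{-\ell_i(t)}}{Z_i}+\frac19\,\pi_{\tau_{i+1}}(t),
\qquad Z_i=\sum_{t\le\tau_i}w_i(t)\,3^{-\ell_i(t)}. \tag{4}
$$

The first term is zero for $t>\tau_i$. The distribution $\pi_\tau$ favors recent forecasts:

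$$
\pi_\tau(1)=\frac1\tau,\qquad \pi_\tau(t)=\frac1{(\tau-t+1)(\tau-t+2)}\quad(2\le t\le\tau).
$$

**Theorem 3.9.** Let $F=\sum_{s=1}^Te^{(s)}_s$ be the total one-step error. For a window $J$, let

$$
H(J)=\max_{\tau\in J}\ \min_{1\le t\le\tau}\Big\{B\ln(\tau-t+1)+\sum_{r\in J,\ r>\tau}e^{(t)}_r\Big\}.
$$

With the median rule, every input and every partition $\mathcal P$ satisfy

$$
\mathrm{Reg}_T\le24F+\sum_{J\in\mathcal P}\big(45B+28H(J)\big).
$$

In particular, $\mathrm{Reg}_T\le52V_T(\bar e)+45B$, and also

$$
\mathrm{Reg}_T\le24F+\min_{\mathcal P}\sum_{J\in\mathcal P}\Big(45B+28B\ln|J|+28\sum_{r\in J}e^{(\min J)}_r\Big). \tag{5}
$$

*Proof sketch.* The regret is at most $F$ plus $4B$ per phase. A phase ends only after the median has been substantially revised, which forces the weighted average of $\ell_i$ to be at least $1/2$. An accurate forecast therefore gains weight geometrically, starting from an inverse polynomial in its age. This limits the number of phases in a window. Appendix C gives the full proof.

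### 3.5 Lower Bounds on the Cumulative Regret

Our first lower bound matches Theorem 3.6, including the constant.

**Theorem 3.10.** For all $B,L>0$ and $\eta\in(0,1/4)$ there is a problem satisfying Assumptions 3.1 and 3.2, with $\ln|\mathcal X|=O(\eta^{-2}\ln(1/\eta))$, that has the following property. For every horizon, every profile and every randomized algorithm that knows both, some admissible input gives

$$
\mathbb E[\mathrm{Reg}_T]\ge(1-4\eta)V_T.
$$

Consequently, for every $B$, $L$, $T$ and profile,

$$
\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\text{admissible inputs}}\mathbb E[\mathrm{Reg}_T]=V_T,
$$

whether the infimum is over deterministic or randomized algorithms.

*Proof sketch.* Decisions are strings at mutual distance $B$. A hidden string, which has zero cost, is revealed one symbol at a time. A decision that first disagrees with it at time $t$ costs $u^{(t)}_s$ at each step $s\ge t$. The learner almost never guesses the next symbol, so its moves define a partition and it pays the cost of that partition. Revealing symbols only when $V_t$ has grown by $\eta B$, and periodically drawing a new string, makes $|\mathcal X|$ independent of $T$. Appendix D gives the full proof.

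The problem does not depend on $T$, so the constants in Corollary 3.7 are approached on fixed decision sets.

Known error bounds that are not monotone in $t$ are covered too. Their minimax regret is $V_T$ computed from $\min_{t'\le t}\epsilon^{(t')}_s$. Indeed, the learner can reuse the prediction attaining this minimum, and every input admissible for the minimum obeys the original bounds.

The order of $V_T$ is already needed on very small problems. The *two-decision problem* has $\mathcal X=\{0,1\}$, $x_0=0$, $d(0,1)=B$, $\Theta=\mathbb R$ and $f(x,\theta)=L\max\{0,(2x-1)\theta\}$.

**Theorem 3.11.** For every horizon, profile and randomized algorithm, some admissible input of the two-decision problem gives $\mathbb E[\mathrm{Reg}_T]\ge V_T/18$. For load balancing with three topics, two servers and a suitable initial assignment, the same holds with $V_T/54$.

The last theorem concerns the price of not knowing the errors.

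**Theorem 3.12.** The following hold for randomized algorithms on the two-decision problem.

1. If an algorithm receives no profile and guarantees $\mathbb E[\mathrm{Reg}_T]\le C\,V_T$ for all horizons, profiles and admissible inputs, then $C\ge2$.
2. Let $k,n\ge1$, $S=2^k+3k$ and $T=nS$. Every algorithm has
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac12nkB\ge\tfrac12nB(\log_2S-2)$$
on some input with two properties. First, $F=0$. Second, $[T]$ splits into at most $2n$ windows of length at most $S$, and the forecast issued at the start of each is exact throughout that window.

Thus the exact value $V_T$ cannot be attained without the profile, and the logarithm in (5) has the right order.

### 3.6 Extension to Bounds in Expectation

Our upper bounds are proved input by input. They therefore extend to random errors under a first-moment condition, without bounded costs or tail assumptions.

**Corollary 3.13.** Fix a profile and let the input be random.

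1. If $\mathbb E\|\theta^{(t)}_s-\theta_s\|\le\epsilon^{(t)}_s$ for all $t\le s$, the algorithm of Theorem 3.6 has $\mathbb E[\mathrm{Reg}_T]\le V_T$.
2. If this moment bound holds conditionally on all predictions issued up to time $t$, Algorithm 1 with the median rule has $\mathbb E[\mathrm{Reg}_T]\le47V_T+45B$.

## 4 Conclusion

The worst-case cost of imperfect predictions in smoothed online combinatorial optimization is exactly the value of a partition problem. A learner attains that value if it knows the error bounds, and comes within a factor of five if it knows none. The best such factor lies between two and five, and we have not determined it. Algorithm 1 also solves one exact planning problem over the remaining horizon in each phase. Guarantees with approximate solvers are not addressed here.

## References

Antoniadis, A.; Coester, C.; Eliáš, M.; Polak, A.; and Simon, B. 2020. Online metric algorithms with untrusted predictions. *ICML*.

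Antoniadis, A.; Coester, C.; Eliáš, M.; Polak, A.; and Simon, B. 2023. Mixing predictions for online metric algorithms. arXiv:2304.01781.

Blum, A.; and Burch, C. 2000. On-line learning and the metrical task system problem. *Machine Learning* 39.

Borodin, A.; Linial, N.; and Saks, M. 1992. An optimal on-line algorithm for metrical task system. *J. ACM* 39(4).

Chen, N.; Agarwal, A.; Wierman, A.; Barman, S.; and Andrew, L. 2015. Online convex optimization using predictions. *SIGMETRICS*.

Chen, N.; Comden, J.; Liu, Z.; Gandhi, A.; and Wierman, A. 2016. Using predictions in online optimization: Looking forward with an eye on the past. *SIGMETRICS*.

Cheng, Y.; et al. 2026. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079.

Comden, J.; Yao, S.; Chen, N.; Xing, H.; and Liu, Z. 2019. Online optimization in cloud resource provisioning: Predictions, regrets, and algorithms. *Proc. ACM Meas. Anal. Comput. Syst.* 3(1).

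Dooly, D.; Goldman, S.; and Scott, S. 2001. On-line analysis of the TCP acknowledgment delay problem. *J. ACM* 48(2).

Hazan, E.; and Seshadhri, C. 2009. Efficient learning algorithms for changing environments. *ICML*.

Herbster, M.; and Warmuth, M. 1998. Tracking the best expert. *Machine Learning* 32.

Hsu, D.; and Sabato, S. 2016. Loss minimization and parameter estimation with heavy tails. *JMLR* 17.

Li, S.; Li, Y.; and He, K. 2026. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580.

Li, Y.; and Li, N. 2020. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*.

Lin, M.; Liu, Z.; Wierman, A.; and Andrew, L. 2012. Online algorithms for geographical load balancing. *IGCC*.

Lin, Y.; Goel, G.; and Wierman, A. 2020. Online optimization with predictions and non-convex losses. *SIGMETRICS*. arXiv:1911.03827.

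Littlestone, N.; and Warmuth, M. 1994. The weighted majority algorithm. *Information and Computation* 108(2).

Mhaisen, N.; and Iosifidis, G. 2026. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556.

Nemirovsky, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wang, K.; Song, Z.; Theocharous, G.; and Mahadevan, S. 2023. Smoothed online combinatorial optimization using imperfect predictions. *AAAI*, 12130–12137. arXiv:2204.10979.

# Appendix

## A Proofs of Lemma 3.5 and Theorem 3.6

**Proof of Lemma 3.5.** Let $x_t,\dots,x_{t'}$ denote the whole plan, and let $\hat C$ denote cost under the targets. Compare the plan with the sequence that starts at $x_{t-1}$, equals $x^*$ on $[t,s]$, and equals the plan on $[s+1,t']$. Optimality in (3) gives

$$
\begin{aligned}
\hat C_{t,s}(x)-\hat C_{t,s}(x^*)\le{}& d(x_{t-1},x^*_t)-d(x^*_{t-1},x^*_t)\\
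&+d(x^*_s,x_{s+1})-d(x_s,x_{s+1}),
\end{aligned}
$$

where the second line is absent if $s=t'$. The first difference is at most $d(x_{t-1},x^*_{t-1})$, and the second is at most $B$. By (1), replacing $\hat\theta_r$ with $\theta_r$ changes the left side by at most $\rho(\hat\theta_r,\theta_r)$. ∎

**Proof of Theorem 3.6.** Apply Lemma 3.5 with $s=t'$ to each window, with $x^*$ optimal. The initial distance is zero in the first window and at most $B$ in the others. Hence, on every input,

$$
\mathrm{Reg}_T\le B(|\mathcal P|-1)+\sum_{[t,s]\in\mathcal P}\sum_{r=t}^se^{(t)}_r. \tag{6}
$$

On admissible inputs $e\le u$, so this is at most $V_T$.

Let $t_1<\dots<t_I$ be the starts of the windows of Wang et al. Each window has $U\le B$, so $V_T\le(2I-1)B$.

For $i<I$, maximality gives $U(t_i,t_{i+1})>B$. The intervals $[t_i,t_{i+1}]$ with odd $i<I$ are disjoint, and there are at least $(I-1)/2$ of them. Any partition either cuts such an interval, paying $B$, or contains it in one window. In the second case it pays at least $U(t_i,t_{i+1})$ on that interval, by monotonicity. Thus $V_T\ge(I-1)B/2$. ∎

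## B Proof of Corollary 3.7

Give a window $[t,t+S-1]$ the *charge* $B+ct^{-b}\sum_{j=1}^Sj^a$. Then $V_T+B$ is the least total charge of a partition. With $r=S/t^\gamma$, comparison with integrals gives

$$
h(r)\le\text{charge}\le h(r+t^{-\gamma}). \tag{7}
$$

For $a>0$, the ratio $h(r)/r$ is minimized at $r^{a+1}=(a+1)B/(ca)$, which gives the stated $\kappa_0$. For $a=0$ its infimum is $c$. In both cases $\kappa_1\ge\kappa_0>0$.

Define $\Phi(t)=t^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and $\Phi(t)=\ln t$ if $\gamma=1$. If $\gamma>1$, define $\Phi(t)=\ln\ln(At)$ for a constant $A>1$.

**Lower bound.** Write $\Delta=\Phi(t+S)-\Phi(t)$.

- If $\gamma<1$, concavity gives $\Delta\le r$, so the charge is at least $\kappa_0\Delta$.
- If $\gamma=1$, then $\Delta=\ln(1+r)$, so the charge is at least $\kappa_1\Delta$.
- If $\gamma>1$, then $A(t+S)\le(1+r)(At)^\gamma$, so $\Delta\le\ln\gamma+r/(\gamma\ln A)$. Fix $\delta\in(0,1)$. We have $h(r)\ge(1-\delta)B+\delta\kappa_0r$. For $A$ large enough, independently of $t$ and $S$, the charge is therefore at least $(1-\delta)B\Delta/\ln\gamma$.

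Over any partition the increments $\Delta$ sum to $\Phi(T+1)-\Phi(1)$. Let $T\to\infty$, and then let $\delta\to0$ in the last case.

**Upper bound.** Fix $r>0$. Start windows at $t_1=1$ and $t_{i+1}=t_i+\lceil rt_i^\gamma\rceil$, and truncate the last one at $T$. Since $\gamma>0$, the untruncated charges converge to $h(r)$ by (7).

The increments $\Phi(t_{i+1})-\Phi(t_i)$ converge to a positive limit $\Delta_\infty$. It equals $r$, $\ln(1+r)$ or $\ln\gamma$ in the three cases. The number of windows is therefore $(1+o(1))\Phi(T)/\Delta_\infty$, and

$$
\limsup_{T\to\infty}V_T/\Phi(T)\le h(r)/\Delta_\infty.
$$

Take the infimum over $r$. In the last case $\inf_r h(r)=B$. ∎

## C Proofs of Theorems 3.8 and 3.9 and Corollary 3.13

Suppose that Algorithm 1 runs $n$ phases. Define the disjoint *monitoring intervals* $M_i=[\tau_i+1,\tau_{i+1}]$ for $i<n$, and $M_n=[\tau_n+1,T]$. Let

$$
D_i=\sum_{r\in M_i}\rho(\hat\theta^i_r,y_r).
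$$

Then $D_i\ge2B$ for $i<n$, and $D_n<2B$.

**Lemma C.1.** Under either rule, $\mathrm{Reg}_T\le F+4B(n-1)+D_n$.

*Proof.* Apply Lemma 3.5 to the steps played in each phase. The first phase has no initial term and the last has no terminal term, so these terms total at most $2B(n-1)$.

Next, $\rho(\hat\theta^i_r,\theta_r)\le\rho(\hat\theta^i_r,y_r)+e^{(r)}_r$. The terms $e^{(r)}_r$ sum to $F$. The term $\rho(\hat\theta^i_r,y_r)$ vanishes at $r=\tau_i$. Its sum over the steps played in phase $i$ is below $2B$ for $i<n$, and equals $D_n$ for $i=n$. ∎

**Proof of Theorem 3.8.** Let $\mathcal P$ attain $V_T(\bar e)$, and write $V_T(\bar e)=B(|\mathcal P|-1)+E$. By the definition of $\bar e$, we have $F\le E$.

Assign the amount $4B$ to each phase $i<n$, and $D_n$ to phase $n$. The amount assigned to phase $i$ is at most $\min\{4B,2D_i\}$.

Time $1$ lies in no $M_i$. So at most $|\mathcal P|-1$ monitoring intervals contain the first step of a window, and their phases receive at most $4B(|\mathcal P|-1)$ in total.

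For every other phase, $\tau_i$ and $M_i$ lie in a single window, starting at some $t\le\tau_i$. For $r\in M_i$,

$$
\rho(\hat\theta^i_r,y_r)\le e^{(\tau_i)}_r+e^{(r)}_r\le2\bar e^{(t)}_r.
$$

Since the $M_i$ are disjoint, these phases receive at most $4E$ in total. Lemma C.1 now gives

$$
\mathrm{Reg}_T\le4B(|\mathcal P|-1)+5E\le5V_T(\bar e).
$$

Finally, admissibility and monotonicity of a profile imply $\bar e\le u$. ∎

**Lemma C.2.** Let $p$ be a median of weighted points $p_t$, and let $y\in\Theta$. The indices with $3\rho(p_t,y)\ge\rho(p,y)$ have total weight at least $1/2$.

*Proof.* Otherwise the set $G=\{t:3\rho(p_t,y)<\rho(p,y)\}$ has weight more than $1/2$. Put $R=\max_{t\in G}\rho(p_t,y)$, so that $3R<\rho(p,y)$.

Every point indexed by $G$ has radius at most $2R$, and hence so does $p$. Two sets of weight more than $1/2$ intersect, so some $t\in G$ has $\rho(p,p_t)\le2R$. Then $\rho(p,y)\le3R$, a contradiction. ∎

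**Lemma C.3.** Under the median rule, $w_{i+1}(t)\ge\frac43\,3^{-\ell_i(t)}w_i(t)$ for all $i<n$ and $t\le\tau_i$.

*Proof.* Since $D_i\ge2B$, we can choose numbers $\delta_r\in[0,\rho(\hat\theta^i_r,y_r)]$, $r\in M_i$, with sum $2B$. Then

$$
\ell_i(t)\ge\frac1{2B}\sum_{r\in M_i}\delta_r\,\mathbf 1\big[3\rho(\theta^{(t)}_r,y_r)\ge\rho(\hat\theta^i_r,y_r)\big],
$$

because the right side is at most each of the two terms in the minimum defining $\ell_i(t)$. Averaging under $w_i$ and applying Lemma C.2 gives $\sum_tw_i(t)\ell_i(t)\ge1/2$.

By convexity, $3^{-\ell}\le1-2\ell/3$ on $[0,1]$. Hence $Z_i\le2/3$, and (4) gives the claim. ∎

**Proof of Theorem 3.9.** Fix a window $J$ that contains a phase start. Let $\tau_i<\dots<\tau_j$ be all the phase starts in $J$. Take any $t\le\tau_i$ and put $k=\tau_i-t+1$.

By (4), or directly if $i=1$, we have $w_i(t)\ge\pi_{\tau_i}(t)/9\ge1/(18k^2)$. Also $w_j(t)\le1$. Apply Lemma C.3 to phases $i,\dots,j-1$, using $\rho(\theta^{(t)}_r,y_r)\le e^{(t)}_r+e^{(r)}_r$. This yields

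$$
(j-i)\ln\frac43\le\ln(18k^2)+\frac{3\ln3}{2B}\sum_{r=\tau_i+1}^{\tau_j}\big(e^{(t)}_r+e^{(r)}_r\big).
$$

Since $4/\ln(4/3)<13.91$, the number $n_J=j-i+1$ of phase starts in $J$ satisfies

$$
4Bn_J\le45B+28B\ln k+23\sum_{r\in J,\ r>\tau_i}\big(e^{(t)}_r+e^{(r)}_r\big). \tag{8}
$$

Minimizing over $t$ gives

$$
4Bn_J\le45B+28H(J)+23\sum_{r\in J}e^{(r)}_r,
$$

which also holds when $n_J=0$. Lemma C.1 gives $\mathrm{Reg}_T\le F+4B\sum_Jn_J$, and the main bound follows.

Choosing $t=\min J$ in the definition of $H(J)$ proves (5). Choosing $t=\tau$ gives $H(J)\le\sum_{r\in J}\bar e^{(\min J)}_r$. With $\mathcal P$ and $E$ as in the proof of Theorem 3.8, the regret is then at most $52E+45B|\mathcal P|\le52V_T(\bar e)+45B$. ∎

**Proof of Corollary 3.13.** Part 1 follows by taking expectations in (6).

For part 2, let $\mathcal P$ attain $V_T=B(|\mathcal P|-1)+E$. Then $\mathbb E[F]\le E$. For $J=[t,s]\in\mathcal P$, let $\tau_J$ be the first phase start in $J$, or $\infty$ if there is none. The event $\{\tau_J=\tau\}$ is determined by the predictions issued up to time $\tau$. Therefore

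$$
\mathbb E\sum_{r\in J,\ r>\tau_J}e^{(\tau_J)}_r\le\sum_{\tau\in J}\Pr[\tau_J=\tau]\sum_{r=\tau+1}^su^{(\tau)}_r\le U(t,s).
$$

Apply (8) with the forecast issued at $\tau_J$, so that $k=1$. Summing over windows and using Lemma C.1 gives $\mathbb E[\mathrm{Reg}_T]\le47E+45B|\mathcal P|\le47V_T+45B$. ∎

## D Proof of Theorem 3.10

We construct a distribution on admissible inputs and bound the average regret. Some input in its support then satisfies the same bound.

**The problem.** Let $m=\lceil\eta^{-2}\rceil$ and $N=\lceil m/\eta\rceil$. Take $\mathcal X=\{\bot\}\cup[N]^m$ and $x_0=\bot$, with distance $B$ between any two distinct points. Let $\Theta=\mathbb R_{\ge0}^{\mathcal X}$ with the maximum norm, and let $f(x,\theta)=L\theta(x)$.

**Checkpoints and epochs.** Fix the horizon and the profile. The sequence $V_t$ is nondecreasing, because deleting the last step of a partition does not raise its cost.

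Time $1$ is the first *checkpoint*. After a checkpoint $c$, the next one is the least $t\le T$ with $V_t>V_c+\eta B$, if there is one. The number $k$ of checkpoints satisfies $(k-1)\eta B\le V_T$.

Split the checkpoints into $q=\lceil k/m\rceil$ consecutive groups of size $m$, the last possibly smaller. An *epoch* begins at the first checkpoint of a group. It ends just before the next epoch begins, or at $T$. Then

$$
(q-1)B\le(k-1)B/m\le\eta V_T. \tag{9}
$$

For an epoch $Q=[\alpha,\beta]$, put $W_Q=\max\{0,V_\beta-V_{\alpha-1}-B\}$. Recall that $V_0=-B$. Telescoping and (9) give

$$
\sum_QW_Q\ge V_T-(q-1)B\ge(1-\eta)V_T. \tag{10}
$$

Let $t^+$ be the first checkpoint at or after $t$, or $T+1$ if there is none. Set $U(t^+,s)=0$ when $s<t^+$. We claim that

$$
V_s-V_{t-1}\le(1+\eta)B+U(t^+,s)\qquad(2\le t\le s\le T). \tag{11}
$$

Let $c$ be the last checkpoint before $t$. The definition of checkpoints gives $V_{t^+-1}\le V_c+\eta B\le V_{t-1}+\eta B$. Moreover $V_s\le V_{t^+-1}+B+U(t^+,s)$, by (2) if $s\ge t^+$ and by monotonicity otherwise. Together these prove (11).

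**The input.** For each epoch $Q$, independently draw a uniform string $z^Q\in[N]^m$. Attach its $j$-th symbol to the $j$-th checkpoint of $Q$, when that checkpoint exists.

For $x\in[N]^m$, let $\chi_Q(x)$ be the first checkpoint of $Q$ whose symbol differs from the corresponding coordinate of $x$. Put $\chi_Q(x)=\infty$ if there is none. For $s\in Q$ and $t\le s$, define

$$
L\theta_s(x)=\begin{cases}u^{(\chi_Q(x))}_s&\text{if }\chi_Q(x)\le s,\\0&\text{otherwise,}\end{cases}
\qquad
L\theta^{(t)}_s(x)=\begin{cases}u^{(\chi_Q(x))}_s&\text{if }\chi_Q(x)<t,\\ \frac12u^{(t)}_s&\text{otherwise.}\end{cases}
$$

The decision $\bot$ costs $B+\sum_QW_Q$ at every step, and this cost is predicted exactly.

The input is admissible. If $\chi_Q(x)<t$, the prediction of coordinate $x$ is exact. Otherwise monotonicity gives $L\theta_s(x)\in[0,u^{(t)}_s]$, so the error is at most $u^{(t)}_s/(2L)=\epsilon^{(t)}_s$.

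Playing $z^Q$ throughout each epoch $Q$ incurs only switching costs. By (9),

$$
\min_{x^*}C_{1,T}(x^*)\le qB\le B+\eta V_T. \tag{12}
$$

**The learner's cost.** Everything the learner has seen when choosing $x_t$ is determined by the symbols attached to checkpoints before $t$. Its decision at a checkpoint is therefore independent of that checkpoint's symbol.

Let $G_Q$ be the event that, at every checkpoint of $Q$, the learner plays either $\bot$ or a string whose corresponding coordinate differs from that checkpoint's symbol. A union bound gives $\Pr[G_Q]\ge1-m/N\ge1-\eta$. We claim that, always,

$$
C_{1,T}(x)\ge B+\frac1{1+\eta}\sum_Q\mathbf 1[G_Q]\,W_Q. \tag{13}
$$

This is clear if the learner plays $\bot$ at some time in $[T]$. Otherwise it pays $B$ to move at time $1$. Consider an epoch $Q=[\alpha,\beta]$ for which $G_Q$ holds. Split it into the maximal intervals $[t_1,s_1],\dots,[t_p,s_p]$ on which the decision is constant.

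If $t_i^+\le s_i$, the string $x$ played on the $i$-th interval has $\chi_Q(x)\le t_i^+$. By monotonicity of the profile, its costs $f$ on that interval sum to at least $U(t_i^+,s_i)$. The same bound is trivial if $t_i^+>s_i$. Including the moves at $t_2,\dots,t_p$, the learner pays at least

$$
K_Q=(p-1)B+\sum_{i=1}^pU(t_i^+,s_i).
$$

Since $t_1^+=t_1=\alpha$, equation (2) gives $V_{s_1}-V_{\alpha-1}\le B+U(t_1^+,s_1)$. Adding (11) for the other intervals gives

$$
V_\beta-V_{\alpha-1}-B\le(1+\eta)K_Q.
$$

The payments counted in different epochs are distinct, and none is the move at time $1$. This proves (13).

Combining (10), (12) and (13),

$$
\mathbb E[\mathrm{Reg}_T]\ge\Big(\frac{(1-\eta)^2}{1+\eta}-\eta\Big)V_T\ge(1-4\eta)V_T.
$$

Letting $\eta\to0$ and using Theorem 3.6 gives the minimax identity. ∎

## E Proofs of Theorems 3.11 and 3.12

In the two-decision problem, put $g_s=f(1,\theta_s)-f(0,\theta_s)=L\theta_s$. Subtracting $f(0,\theta_s)$ from both costs does not change regret. We may therefore take the cost of $x$ at time $s$ to be $g_sx$.

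**Lemma E.1.** Let $A_i=[\alpha_i,\beta_i]\subseteq[T]$ be disjoint *blocks*, with at least one step between any two. Let $\lambda_s\ge0$, and let $\sigma_i$ be independent uniform signs. Set $g_s=2B$ outside the blocks, and

$$
g_s=\sigma_i\lambda_s-B\,\mathbf 1[s=\alpha_i]-B\,\mathbf 1[s=\beta_i<T]\qquad(s\in A_i).
$$

Suppose that, for each $i$, the learner's information when choosing $x_{\alpha_i}$ is independent of $\sigma_i$. Then

$$
\mathbb E[\mathrm{Reg}_T]\ge\frac12\sum_i\mu_i,\qquad\text{where }\ \mu_i=\min\Big\{\sum_{s\in A_i}\lambda_s,\ \lambda_{\alpha_i}+B\Big\}.
$$

*Proof.* Changing a decision outside the blocks from $1$ to $0$ saves $2B$ and adds at most $2B$ of switching cost. For a sequence that is zero outside the blocks, the two terms $-B$ cancel the switching costs on entering and leaving a block. Hence every sequence costs at least $\sum_iK_i(x)$, where

$$
K_i(x)=\sum_{s\in A_i}\sigma_i\lambda_sx_s+B\sum_{s=\alpha_i+1}^{\beta_i}|x_s-x_{s-1}|.
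$$

Equality holds for sequences that are zero outside the blocks.

Let $x^*$ equal $\mathbf 1[\sigma_i=-1]$ on $A_i$ and zero elsewhere. Then

$$
K_i(x)-K_i(x^*)=\sum_{s\in A_i}\lambda_s\mathbf 1[x_s\ne x^*_s]+B\sum_{s=\alpha_i+1}^{\beta_i}|x_s-x_{s-1}|\ge0.
$$

With probability $1/2$ we have $x_{\alpha_i}\ne x^*_{\alpha_i}$. The learner then either keeps its decision throughout the block or switches inside it. In both cases the difference is at least $\mu_i$. ∎

**Proof of Theorem 3.11.** Set $t_1=1$. Let $t_{i+1}$ be the least $s\le T$ with $\sum_{r=t_i+1}^su^{(t_i)}_r\ge2B$, and stop at $t_n$ when there is none. Consider the candidate blocks $A_i=[t_i,t_{i+1}]$ for $i<n$, and $A_n=[t_n,T]$. On $A_i$ use the weights $\lambda_s=u^{(t_i)}_s/2$.

For $i<n$, we have $\mu_i=u^{(t_i)}_{t_i}/2+B$, and

$$
B+U(t_i,t_{i+1}-1)\le u^{(t_i)}_{t_i}+3B\le3\mu_i.
$$

Also $U(t_n,T)=2\mu_n$. The partition with starts $t_1,\dots,t_n$ thus shows that $V_T\le3\sum_i\mu_i$. Keep the blocks in one residue class of $i$ modulo $3$ whose values $\mu_i$ sum to at least $V_T/9$. They are separated, since $t_{i+2}$ lies strictly between $A_i$ and $A_{i+3}$.

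Use the parameters of Lemma E.1. For $s$ in a retained block $A_i$, predictions issued at times $t\le t_i$ replace $\sigma_i$ by zero. Their error is $\epsilon^{(t_i)}_s\le\epsilon^{(t)}_s$. All other predictions are exact. The input is admissible and the independence condition holds, so $\mathbb E[\mathrm{Reg}_T]\ge V_T/18$.

For load balancing, $L=1$ and moving one topic costs $B/3$. Apply the construction above with $B/3$ in place of $B$. Choose $R$ so that all true and predicted values satisfy $|g|\le2R$. Encode $g$ by the traffic vector

$$
(3R+g/2,\ 3R-g/2,\ 2R).
$$

This encoding is an isometry into $\ell_1$.

Let $\varphi(x)=1$ if topics 1 and 3 share a server, and $\varphi(x)=0$ otherwise. If $\varphi(x)=1$, some load is at least $5R+g/2$. If $\varphi(x)=0$, topic 2 shares a server with topic 1 or topic 3, so some load is at least $\min\{6R,5R-g/2\}=5R-g/2$. Thus the makespan is at least $5R-g/2+g\varphi(x)$.

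Equality holds for the two assignments that place topic 1 on server 1 and topic 2 on server 2. They are at distance $B/3$, and any change of $\varphi$ costs at least $B/3$. Start at the one with $\varphi=0$.

The learner's regret is then at least the two-decision regret of the sequence $\varphi(x_t)$. Replacing $B$ by $B/3$ divides $V_T$ by at most three, which gives $V_T/54$. ∎

**Proof of Theorem 3.12.** For part 1, take $T=2$ and $0<\delta<B$. Let the first forecast be $(g_1,g_2)=(-\delta,-2B)$. If all predictions are exact, the zero profile applies and the unique optimal sequence is $(1,1)$. The algorithm must therefore play $x_1=1$ almost surely.

Now let $g_1=-\delta$ and $g_2=2B$, with an exact second forecast. The algorithm pays at least $2B-\delta$, while staying at $0$ costs nothing. This input is admissible for the profile whose only nonzero entry is $u^{(1)}_2=8B$. That profile has $V_2=B$. Letting $\delta\to0$ gives $C\ge2$.

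For part 2, divide time into $n$ periods of length $S$. Each period opens with $2^k$ steps outside the blocks, followed by $k$ triples of steps. A triple consists of a two-step block with weights $(0,B)$ and one step outside the blocks. Define the parameters as in Lemma E.1.

Enumerate $\{-1,1\}^k$ in a fixed order. The forecast issued at the $j$-th opening step of a period uses the $j$-th sign vector for that period, and zero for all later signs. Every other forecast is exact for its own step and uses zero in place of the signs at all later steps. Thus $F=0$.

The first step of each block has weight zero. So the learner's information at that step is independent of the block's sign, and Lemma E.1 gives $\mathbb E[\mathrm{Reg}_T]\ge nkB/2$. Also $S\le2^{k+2}$, so $k\ge\log_2S-2$.

For every realization of the signs, one opening forecast in each period is exact until that period ends. Start a window at its issue time and at the beginning of each period. A window that precedes this issue time contains only opening steps, which are always predicted exactly. This gives the required partition into at most $2n$ windows. Fixing a realization on which the expected regret is at least the average completes the proof. ∎
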